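\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\Om{{\Omega}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\title[The unsplit part of optimal transportation]{The unsplit part of optimal transportation between strictly convex hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $M,N\subset\R^n$ be the smooth boundaries of two strictly convex bodies, carrying probability measures with positive continuous densities. Humbert and Molinet proved that the optimal plan for the quadratic cost is given by a map when a transform $\varphi^\Box$ of the Kantorovich potential $\varphi$ is $C^1$. We study how much of this conclusion remains with no assumption on $\varphi^\Box$. The points of $M$ whose mass is not split always have total Gauss curvature at least
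$$n\vol(\Lambda)/\diam(\Lambda)^n,$$
where $\Lambda$ is the body bounded by $N$. Examples with smooth positive densities show that the constant $n$ is best possible, that for each $N$ a suitable $M$ attains the bound up to a factor depending only on $n$, and that this total curvature can be arbitrarily small even if $M=N$. When $N$ is the unit sphere, the identity $\varphi^{\Box\Box}=\varphi$ holds on at least a fraction $2^{1-n}$ of the curvature of $M$. For every positively curved $M$ this fraction is optimal, even among plans given by diffeomorphisms.
\end{abstract}

\maketitle

Let $K$ and $\Lambda$ be strictly convex compact bodies in $\R^n$, $n\geq 2$, with smooth boundaries $M$ and $N$ and outer unit normals $n_M$ and $n_N$. We call such a boundary \emph{positively curved} if all its principal curvatures are positive. Throughout, $\mu=f\,dv$ and $\nu=g\,dv$ are probability measures on $M$ and $N$, where $dv$ is the volume measure and $f,g$ are continuous and positive. With $c_2(x,y)=\frac12|x-y|^2$, we consider the problem
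$$\inf_{\pi\in\Pi(\mu,\nu)}\int_{M\times N}c_2(x,y)\,d\pi(x,y),$$
where $\Pi(\mu,\nu)$ is the set of measures with marginals $\mu$ and $\nu$. It has a unique minimizer $\pi$ (see \cite{GMC}, \cite{AKMC}). The dual problem has a solution $(\varphi,\psi)$ with
$$\psi(y)=\inf_{x\in M}\bigl(c_2(x,y)-\varphi(x)\bigr),\qquad \varphi(x)=\inf_{y\in N}\bigl(c_2(x,y)-\psi(y)\bigr),$$
and $\varphi(x)+\psi(y)=c_2(x,y)$ on the support of $\pi$ (see \cite[Theorem 5.10]{V}). Writing $d\pi(x,y)=d\pi_x(y)\,d\mu(x)$, we define, up to a null set, the \emph{unsplit set}
$$S:=\{x\in M : \pi_x\hbox{ is a Dirac mass}\}.$$
Thus $\pi$ is given by a map exactly when $S$ has full measure.

\medskip
\noindent Gangbo and McCann \cite{GMC} showed that mass can split, and that two maps are needed in general to carry $\pi$. The H\"older regularity of these maps on spheres was studied by McCann and Sosio \cite{MS}. One map is enough under suitable closeness assumptions on $\mu$ and $\nu$: see Kitagawa and Warren \cite{KW} for the sphere, and Jeong and Kitagawa \cite{JK} when $M=N$ bounds a $C^1$ convex body. Humbert and Molinet \cite{HM} found a criterion of another kind. They set
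$$\Theta_y(x)=c_2(x,y)-\varphi(x),\qquad \varphi^\Box(y)=\sup_M\Theta_y,\qquad \varphi^{\Box\Box}(x)=\sup_{y\in N}\bigl(c_2(x,y)-\varphi^\Box(y)\bigr),$$
and introduced the set
$$\Gamma:=\{x\in M : x\hbox{ maximizes }\Theta_y\hbox{ for some }y\in N\}.$$
By the definitions, $\Gamma=\{\varphi^{\Box\Box}=\varphi\}$. They proved that no mass splits on $\Gamma$, and that $\Gamma=M$ if $\varphi^\Box$ is $C^1$.

\medskip
\noindent The set $\Gamma$ makes sense whether or not $\varphi^\Box$ is $C^1$. How large a part of $M$ does it protect from splitting in general, and could another method guarantee a larger part? The answer cannot be given in terms of $\mu$, since nearly all the mass may split when $\mu$ and $\nu$ concentrate near opposite points of a circle (compare the example in \cite[Section 4]{AKMC}). We use the curvature of $M$ instead. Let $\sigma$ be the uniform probability measure on $S^{n-1}$ and let
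$$\kappa(A):=\sigma(n_M(A)),\qquad A\subset M.$$
This is the integral of the Gauss curvature over $A$, normalized so that $\kappa(M)=1$. With $B_r$ the closed ball of radius $r$ about $0$, we also set
$$\delta(N):=\frac{\vol(\Lambda)}{\vol(B_{\diam\Lambda})}\in(0,2^{-n}].$$
Our first result is a lower bound which depends neither on $M$ nor on the measures.

\begin{theorem}\label{lower}
For all $M,N,\mu,\nu$ as above,
$$\kappa(S)\geq\kappa(\Gamma)\geq\delta(N).$$
If $N=S^{n-1}$, then moreover $\kappa(\Gamma)\geq 2^{1-n}$.
\end{theorem}

\noindent The main point of the paper is that the first bound is optimal for $S$ itself, although its proof only sees $\Gamma$. Let $s(M,N)$ be the infimum of $\kappa(S)$ over all smooth positive densities $f,g$. Let $\delta_n$ be the $\sigma$-measure of a spherical cap of angular radius $30^\circ$; it is of order $2^{-n}/\sqrt n$.

\begin{theorem}\label{sharp}
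Let $n\geq2$ and $\eps>0$.
\begin{enumerate}
\item For every $\delta\in(0,\delta_n]$, there are positively curved $M$ and $N$ such that
$$|\delta(N)-\delta|\leq\eps\quad\hbox{and}\quad s(M,N)\leq\delta+\eps.$$
\item For every $N$, there is a positively curved $M$ such that $s(M,N)\leq C_n\,\delta(N)$, where $C_n$ depends only on $n$.
\item There is a positively curved $M$ such that $s(M,M)\leq\eps$.
\end{enumerate}
\end{theorem}

\noindent In these examples $f$ can be prescribed; for instance $\mu$ may be uniform, or equal to $\kappa$. Our last result shows that the second bound of Theorem \ref{lower} is optimal too, and that $\Gamma$ can be almost as small as possible while no mass splits at all.

\begin{theorem}\label{sphere}
Let $M$ be positively curved, $N=S^{n-1}$ and $\eps>0$. For every smooth positive $f$, there is a smooth positive $g$ such that $\pi$ is carried by the graph of a smooth diffeomorphism and $\kappa(\Gamma)\leq 2^{1-n}+\eps$.
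\end{theorem}

\noindent In particular, the criterion of \cite{HM} is not a necessary condition. We know of no earlier lower bound for the measure of $S$ or $\Gamma$ valid for arbitrary positive densities. We do not determine the best constant for $S$ when $N$ is a sphere and $n\geq3$; see Remark \ref{half}.

\medskip
\noindent The proofs rest on two ideas.
\begin{enumerate}
\item When the potential is polyhedral, $\Lambda$ can be cut into pieces which, after point reflections, fit with negligible overlaps in the cone over $n_M(\Gamma)$. This is an estimate of Alexandrov--Bakelman--Pucci type. Its closest relative is S\l odkowski's density estimate for the upper contact points of a convex function \cite{Sl}, in the form given by Harvey and Lawson \cite{HL}.
\item The mass at $x$ splits if some of it goes to a point of $N$ at which $n_M(x)$ points into $\Lambda$. Near a vertex of a convex body, we place one target on each facet, at widely separated scales, so that each direction is sent to the first facet through which it enters the body. Separated scales produce a lexicographic rule in a similar way in \cite{CGS}.
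\end{enumerate}

\section{Proof of Theorem \ref{lower}}

\subsection{Notations and Preliminaries}
The Gauss map $n_M$ is a homeomorphism onto $S^{n-1}$, and we denote its inverse by $X$. The support function $h(\xi)=\max_{x\in M}x\cdot\xi$ is $C^1$ away from $0$, with $\nabla h(\xi)=X(\xi/|\xi|)$. Since $f$ is positive, $\kappa\leq C\mu$ for some constant $C$. If $M$ is positively curved, there is $c_M>0$ such that
\begin{equation}\label{curv}
n_M(x)\cdot(x-x')\geq c_M|x-x'|^2\qquad\hbox{for all }x,x'\in M.
\end{equation}
We refer to \cite{Sc} for standard facts on convex bodies.

\medskip
\noindent For $u:M\to\R$ and $x\in M$, put
$$\Om_x:=\{y\in N : u(x')\geq u(x)+y\cdot(x'-x)\hbox{ for all }x'\in M\}.$$
We call $u$ a \emph{potential} if no $\Om_x$ is empty. We say that $z\in\R^n$ is an \emph{upper slope} at $x$ if
$$u(x')\leq u(x)+z\cdot(x'-x)\qquad\hbox{for all }x'\in M,$$
and we denote by $\Gamma(u)$ the set of points having an upper slope in $N$.

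The potential \emph{associated with} $\varphi$ is $u(x)=\frac12|x|^2-\varphi(x)$. For this function, $\Theta_y(x)=u(x)-x\cdot y+\frac12|y|^2$. Hence $\Gamma(u)=\Gamma$, and $y\in\Om_x$ if and only if $\varphi(x)+\psi(y)=c_2(x,y)$. In particular $y\in\Om_x$ for all $(x,y)$ in the support of $\pi$.

Point 3) of the next lemma is \cite[Proposition 1.3]{HM}, and Point 4) goes back to \cite[Lemma 2.5]{GMC}. We include the short proofs.

\begin{lemma}\label{chord}
Let $u$ be a potential and $x\in M$.
\begin{enumerate}
\item If $z$ is an upper slope at $x$, then $\Om_x\subset z+\R_+n_M(x)$.
\item If $x$ has an upper slope in $\Lambda$, then $x\in\Gamma(u)$.
\item If $u$ is associated with $\varphi$ and $x\in\Gamma$, then $\Om_x$ is a single point.
\item If $y\in\Om_x$ and $y'=y+\ell\, n_M(x)\in N$ with $\ell>0$, then $y'$ belongs to $\Om_x$ and to no other $\Om_{x'}$.
\end{enumerate}
\end{lemma}

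\begin{proof}
If $y\in\Om_x$ and $z$ is an upper slope at $x$, then $(y-z)\cdot(x'-x)\leq0$ for all $x'\in M$, which is 1). Next, $n_M(x)\cdot(x'-x)<0$ for $x'\neq x$. So if $z\in\Lambda$ is an upper slope at $x$, the same is true of $z-\tau n_M(x)$ for all $\tau\geq0$, and one of these points lies on $N$. This gives 2). In 4), the same inequality shows that $x$ is the only minimum point of $x'\mapsto u(x')-x'\cdot y'$, as claimed.

Let us prove 3). Let $z\in N$ be an upper slope at $x$. A line meets $N$ at most twice, so by 1) it is enough to show that $z\notin\Om_x$. Otherwise $u(x')-x'\cdot z$ is constant, and $z$ is an upper slope at every point. By 1), $\Om_{x'}=\{z\}$ on the non-empty open set where $n_M(x')\cdot n_N(z)>0$. Then $\nu(\{z\})>0$, which is false.
\end{proof}

\begin{lemma}\label{usc}
If continuous functions $u_k$ converge uniformly to $u$, then
$$\limsup_k\kappa(\Gamma(u_k))\leq\kappa(\Gamma(u)).$$
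\end{lemma}

\begin{proof}
If $z_k\in N$ is an upper slope of $u_k$ at $x_k$ and $(x_k,z_k)\to(x,z)$ along a subsequence, then $z$ is an upper slope of $u$ at $x$. Since $M\times N$ is compact, the sets in question are compact, and every open neighborhood of $\Gamma(u)$ contains $\Gamma(u_k)$ for large $k$. We conclude by the outer regularity of $\kappa$.
\end{proof}

\subsection{Properties of polyhedral potentials}
A potential is \emph{polyhedral} if it has the form
$$u(x)=\max_{1\leq j\leq m}(x\cdot p_j-\gamma_j)$$
with distinct $p_j\in N$ and $\gamma_j\in\R$. An index $j$ achieving the maximum is \emph{active} at $x$, and then $p_j\in\Om_x$. For $z\in\R^n$ we have
\begin{equation}\label{maxmax}
\max_{x\in M}\bigl(u(x)-x\cdot z\bigr)=\max_j\bigl(h(p_j-z)-\gamma_j\bigr).
\end{equation}
Let $Z_j$ be the set of $z\in\Lambda$ for which $j$ achieves the maximum on the right. These compact sets cover $\Lambda$. We put
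$$G_j:=\Bigl\{\frac{p_j-z}{|p_j-z|} : z\in Z_j,\ z\neq p_j\Bigr\}.$$

\begin{proposition}\label{pieces} {\em (Properties of the sets $G_j$)}
\begin{enumerate}
\item $G_j\subset n_M(\Gamma(u))$ for all $j$;
\item if $j\neq k$, every element of $G_j\cap G_k$ is parallel to $p_j-p_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\omega=(p_j-z)/|p_j-z|$ with $z\in Z_j$, and let $x=X(\omega)$. By (\ref{maxmax}),
$$\max_{x'\in M}\bigl(u(x')-x'\cdot z\bigr)=x\cdot(p_j-z)-\gamma_j\leq u(x)-x\cdot z.$$
Equality must hold. Hence $z$ is an upper slope at $x$, and $j$ is active at $x$. Point 2) of Lemma \ref{chord} gives $x\in\Gamma(u)$, which proves 1). If also $\omega\in G_k$, then $k$ is active at $x$ for the same reason. By Point 1) of Lemma \ref{chord}, both $p_j$ and $p_k$ lie on $z+\R_+\omega$. This proves 2).
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
By Point 3) of Lemma \ref{chord}, $\Gamma\subset S$ up to a $\mu$-null set, so $\kappa(S)\geq\kappa(\Gamma)$.

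Let $D=\diam\Lambda$. Every potential $u$ is a uniform limit of polyhedral ones. Indeed, let $(x_j)$ be a finite $\eta$-net of $M$ and choose $p_j\in\Om_{x_j}$. If $y\in\Om_x$, then $u(x)\leq u(x_j)+y\cdot(x-x_j)$ for all $j$, and therefore
$$0\leq u(x)-\max_j\bigl(u(x_j)+p_j\cdot(x-x_j)\bigr)\leq D\eta.$$
By Lemma \ref{usc}, it is enough to bound $\kappa(\Gamma(u))$ from below for a polyhedral $u$.

By Proposition \ref{pieces}, the sets $p_j-Z_j$ are contained in
$$\{\tau\omega : \omega\in n_M(\Gamma(u)),\ 0\leq\tau\leq D\},$$
and the intersection of two of them is contained in a line. Hence
$$\vol(\Lambda)\leq\sum_j\vol(Z_j)=\sum_j\vol(p_j-Z_j)\leq\kappa(\Gamma(u))\vol(B_D),$$
that is, $\kappa(\Gamma(u))\geq\delta(N)$.

\medskip
\noindent Assume now that $N=S^{n-1}$. The map $z\mapsto(p_j-z)/|p_j-z|$ is a diffeomorphism from $N\setminus\{p_j\}$ onto the hemisphere $\{\omega\cdot p_j>0\}$. Its inverse
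$$\Phi_j(\omega)=p_j-2(\omega\cdot p_j)\,\omega$$
sends a point at angle $\alpha$ from $p_j$ to a point at angle $2\alpha$ from $-p_j$, and has Jacobian
\begin{equation}\label{jac}
2\Bigl(\frac{\sin2\alpha}{\sin\alpha}\Bigr)^{n-2}=2^{n-1}(\omega\cdot p_j)^{n-2}\leq2^{n-1}.
\end{equation}
Using Proposition \ref{pieces} again, we get
$$1\leq\sum_j\sigma(Z_j\cap N)\leq2^{n-1}\sum_j\sigma(G_j)\leq2^{n-1}\kappa(\Gamma(u)).$$
Theorem \ref{lower} is proved. \qed

\section{Proof of Theorem \ref{sharp}}

\subsection{Properties of finite configurations}
We first give a condition which forces $\pi_x$ not to be a Dirac mass. For $x\in S$, let $t(x)$ be the point carrying $\pi_x$.

\begin{lemma}\label{split}
If $M$ is positively curved, then $n_M(x)\cdot n_N(t(x))\geq0$ for $\mu$-almost every $x\in S$.
\end{lemma}

\begin{proof}
Suppose not. By Lusin's theorem, there is a compact set $A\subset S$ with $\mu(A)>0$ on which $t$ is continuous, $t(x)\in\Om_x$ and $n_M(x)\cdot n_N(t(x))<0$. For $x\in A$, the half-line $t(x)+\R_+n_M(x)$ enters the interior of $\Lambda$ and leaves it at a point
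$$t'(x)=t(x)+\ell(x)\,n_M(x),$$
where $\ell$ is continuous and positive. The definition of the sets $\Om_x$ gives $(t(x)-t(x'))\cdot(x-x')\geq0$ on $A$. With (\ref{curv}), this yields
$$(t'(x)-t'(x'))\cdot(x-x')\geq2c_M(\min_A\ell)\,|x-x'|^2.$$
So $A$ is a Lipschitz image of the compact set $t'(A)$, which must have positive volume. As $g>0$, we obtain $\nu(t'(A))>0$. On the other hand, Point 4) of Lemma \ref{chord} gives
$$\nu(t'(A))=\pi\bigl(\{(x,t'(x)) : x\in A\}\bigr)=\int_A\pi_x(\{t'(x)\})\,d\mu(x)=0,$$
a contradiction.
\end{proof}

\noindent Let $K_0$ be a compact convex set and $\Lambda_0$ a convex body; neither needs to be smooth or strictly convex. A \emph{configuration} for $(K_0,\Lambda_0)$ is a finite family $(x_j,p_j,\gamma_j)$ in $K_0\times\partial\Lambda_0\times\R$ such that
\begin{equation}\label{config}
x_j\cdot p_j-\gamma_j>x_j\cdot p_k-\gamma_k\qquad\hbox{whenever }j\neq k.
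\end{equation}
The $x_j$ are then distinct, and so are the $p_j$. A direction $\omega\in S^{n-1}$ is \emph{entering}, with index $j$, if $x_j$ is the only maximum point of $x\mapsto x\cdot\omega$ on $K_0$ and the half-line $p_j+\R_+\omega$ meets the interior of $\Lambda_0$. The entering directions of each index form a Borel set.

Convergence of convex sets is meant in the Hausdorff distance. If convex bodies $\Lambda_i$ tend to $\Lambda_0$, then $\partial\Lambda_i\to\partial\Lambda_0$, and each compact subset of the interior of $\Lambda_0$ is eventually interior to $\Lambda_i$. A finite covering argument then gives the following fact.
\begin{itemize}
\item[$(*)$] Let $E\subset S^{n-1}$ be compact, and suppose that $p+\R_+\omega$ meets the interior of $\Lambda_0$ for all $\omega\in E$. If $\Lambda_i\to\Lambda_0$ and $p^i\to p$, then for large $i$, $p^i+\R_+\omega$ meets the interior of $\Lambda_i$ for all $\omega\in E$.
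\end{itemize}

\begin{proposition}\label{real} {\em (From configurations to smooth data)}
Let $W$ be the set of entering directions of a configuration for $(K_0,\Lambda_0)$, and let $\eps>0$. If $K$ and $\Lambda$ are close enough to $K_0$ and $\Lambda_0$, and $M$ is positively curved, then for every $f$ there is a smooth positive $g$ such that
$$\kappa(S)\leq1-\sigma(W)+\eps.$$
\end{proposition}

\begin{proof}
Choose compact sets $E_j$ of entering directions of index $j$ whose union $E$ satisfies $\sigma(E)\geq\sigma(W)-\eps/2$. Let $p'_j$ be a point of $N$ nearest to $p_j$, and set
$$u_0(x)=\max_j(x\cdot p'_j-\gamma_j).$$
As $(K,\Lambda)\to(K_0,\Lambda_0)$, we have $p_j'\to p_j$. Moreover $X\to x_j$ uniformly on $E_j$: if $\omega^i\to\omega$ in $E_j$ and $K_i\to K_0$, any limit of maximum points of $x\cdot\omega^i$ on $K_i$ maximizes $x\cdot\omega$ on $K_0$, and so equals $x_j$. Therefore, by (\ref{config}) and $(*)$, if $K$ and $\Lambda$ are close enough to $K_0$ and $\Lambda_0$, the $p_j'$ are distinct and for all $\omega\in E_j$,
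\begin{equation}\label{good}
j\hbox{ is the only active index of }u_0\hbox{ at }X(\omega),\quad\hbox{and}\quad\omega\cdot n_N(p'_j)<0.
\end{equation}

Fix such $K$ and $\Lambda$, and fix $f$. Let $t_0(x)=p'_j$, where $j$ is the least active index at $x$, and let $\nu_0$ be the image of $\mu$ under $t_0$. We have $x\cdot p'_j\leq u_0(x)+\gamma_j$, with equality on the graph of $t_0$. Optimal plans are those which maximize the integral of $x\cdot y$. Hence every optimal plan from $\mu$ to $\nu_0$ is concentrated on the pairs $(x,p_j')$ with $j$ active at $x$. By (\ref{good}), it gives no mass to the closed set
$$F:=\{(x,y)\in X(E)\times N : n_M(x)\cdot n_N(y)\geq0\}.$$

Let $\nu_i\to\nu_0$ weakly, where each $\nu_i$ has a smooth positive density. Let $\pi_i$ be the optimal plan from $\mu$ to $\nu_i$, and $S_i$ its unsplit set. Every weak limit point of $(\pi_i)$ is optimal from $\mu$ to $\nu_0$ (see \cite[Theorem 5.20]{V}), so $\pi_i(F)\to0$. By Lemma \ref{split},
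$$\kappa(S_i\cap X(E))\leq C\mu(S_i\cap X(E))\leq C\pi_i(F)\longrightarrow0.$$
Since $\kappa(X(E))=\sigma(E)$, we can take $\nu=\nu_i$ with $i$ large.
\end{proof}

\noindent Every compact convex set is a limit of convex bodies with smooth positively curved boundaries. It therefore remains to construct configurations with many entering directions. For a cone $Q$, we write $\sigma(Q)$ for $\sigma(Q\cap S^{n-1})$.

\begin{proposition}\label{vertex} {\em (A configuration at a vertex)}
Let $Q$ be a closed convex polyhedral cone with apex $0$, which has interior points and contains no line. Let $\eps,\rho>0$. There are finitely many triples $(x_j,p_j,\gamma_j)\in\R^n\times\partial Q\times\R$ satisfying (\ref{config}), with $|p_j|<\rho$, and compact sets $E_j\subset S^{n-1}$, such that:
\begin{enumerate}
\item $\sigma(\bigcup_jE_j)\geq1-\sigma(Q)-\eps$;
\item if $\omega\in E_j$, then $x_j\cdot\omega>x_k\cdot\omega$ for all $k\neq j$, and $p_j+\tau\omega$ is interior to $Q$ for all small $\tau>0$.
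\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_m$ be the outer unit normals of the facets of $Q$. Let $q_j$ be a unit vector in the relative interior of the $j$-th facet, so that $a_j\cdot q_j=0$. For $\eta\in(0,1)$, put
$$E_j:=\{\omega\in S^{n-1} : a_j\cdot\omega\leq-2\eta,\hbox{ and }a_k\cdot\omega\geq2\eta\hbox{ for all }k<j\}.$$
Almost every $\omega\notin-Q$ has all the numbers $a_k\cdot\omega$ non-zero and at least one of them negative. Such an $\omega$ lies in some $E_j$ for all small $\eta$. We can therefore fix $\eta$ so that 1) holds. Choose $0<r<\min(\rho,\eta/4)$ and set
$$x_j=r^j(\eta q_j-a_j),\qquad p_j=r^jq_j,\qquad\gamma_j=\frac\eta2\,r^{2j}.$$
Then $|x_j|\leq2r^j$ and $x_j\cdot p_j=\eta r^{2j}$. If $j\neq k$ and $i=\min(j,k)$, we get
$$x_j\cdot p_j-\gamma_j+\gamma_k=\frac\eta2(r^{2j}+r^{2k})>\frac\eta2\,r^{2i}>2r^{2i+1}\geq x_j\cdot p_k,$$
which is (\ref{config}).

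Let us prove 2). Let $\omega\in E_j$. Then $x_j\cdot\omega\geq\eta r^j$. For $k<j$ we have $x_k\cdot\omega\leq-\eta r^k<0$, and for $k>j$ we have $x_k\cdot\omega\leq2r^{j+1}<\eta r^j$. Finally, near $p_j$ the cone $Q$ coincides with the half-space $\{a_j\cdot z\leq0\}$, and $a_j\cdot\omega<0$.
\end{proof}

\noindent The second construction needs no vertex. It makes almost all the directions near a great subsphere entering.

\begin{proposition}\label{band} {\em (A configuration along an equator)}
There is $\theta>0$, depending only on $n$, with the following property. For every convex body $\Lambda_0$ with $B_1\subset\Lambda_0\subset B_n$, there are a polytope $K_0$ and a configuration for $(K_0,\Lambda_0)$ such that almost every $\omega\in S^{n-1}$ with $|\omega\cdot e_n|\leq\theta$ is entering.
\end{proposition}

\begin{proof}
Fix a $\frac1{8n}$-net $\omega_1,\dots,\omega_m$ of $S^{n-1}\cap e_n^\perp$, depending only on $n$, and set
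$$\alpha_j=\frac j{2m},\qquad H=17nm^2,\qquad\theta=\frac1{8n^2H}.$$
Since $\alpha_je_n$ is interior to $\Lambda_0$, there is $\rho_j\in(0,n]$ such that $p_j:=\alpha_je_n-\rho_j\omega_j$ lies on $\partial\Lambda_0$. Put
$$x_j=\omega_j+H\alpha_je_n,\qquad\gamma_j=\frac H2\alpha_j^2,\qquad K_0=\conv\{x_1,\dots,x_m\}.$$
For $j\neq k$, the difference of the two sides of (\ref{config}) is
$$\frac H2(\alpha_j-\alpha_k)^2-\rho_j+\rho_k\,\omega_j\cdot\omega_k\geq\frac H{8m^2}-2n>0.$$

For almost every $\omega$, the function $x\cdot\omega$ has a single maximum point $x_j$ on $K_0$. Assume that $|\omega\cdot e_n|\leq\theta$. There is $k$ with $|\omega-\omega_k|\leq2\theta+\frac1{8n}\leq\frac1{4n}$. From $x_j\cdot\omega\geq x_k\cdot\omega$ we get $\omega_j\cdot\omega\geq\omega_k\cdot\omega-H\theta/2$, and so
$$|\omega-\omega_j|^2\leq|\omega-\omega_k|^2+H\theta\leq\frac3{16n^2}<\frac1{4n^2}.$$
Therefore $|p_j+\rho_j\omega|\leq\alpha_j+n|\omega-\omega_j|<1$. The point $p_j+\rho_j\omega$ is interior to $\Lambda_0$, so $\omega$ is entering.
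\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
We begin with 1). Since $\delta\leq\delta_n$, there is a cone $Q$ as in Proposition \ref{vertex} which lies in a circular cone of half-angle $30^\circ$ and satisfies $|\sigma(Q)-\delta|\leq\eps/3$. Let $\Lambda_0=Q\cap B_1$. Two vectors $z,z'\in\Lambda_0$ make an angle of at most $60^\circ$, so
$$|z-z'|^2\leq|z|^2+|z'|^2-|z||z'|\leq\max(|z|,|z'|)^2\leq1.$$
Hence $\diam\Lambda_0=1$, while $\vol(\Lambda_0)=\sigma(Q)\vol(B_1)$.

Apply Proposition \ref{vertex} with $\eps/3$ and $\rho=1$, and let $K_0=\conv\{x_j\}$. We obtain a configuration for $(K_0,\Lambda_0)$ with $1-\sigma(W)\leq\delta+2\eps/3$. Take $K$ and $\Lambda$ with positively curved boundaries, close enough to $K_0$ and $\Lambda_0$. Proposition \ref{real} gives $s(M,N)\leq\delta+\eps$, and the continuity of volume and diameter gives $|\delta(N)-\delta|\leq\eps$.

\medskip
\noindent We turn to 2). Condition (\ref{config}) and the set $W$ do not change if $\Lambda_0$ and the $p_j$ are translated together. By John's theorem, we may therefore assume that $LB_1\subset\Lambda\subset LB_n$, where $L$ is diagonal in an orthonormal basis $(e_i)$, with entries $0<l_1\leq\dots\leq l_n$. In particular
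\begin{equation}\label{john}
\delta(N)\geq\frac{l_1\cdots l_n}{(2nl_n)^n}.
\end{equation}
Let $K_0$ and $(x_j,p_j,\gamma_j)$ be given by Proposition \ref{band} for the body $L^{-1}\Lambda$. Since $L$ is symmetric, $(L^{-1}x_j,Lp_j,\gamma_j)$ is a configuration for $(L^{-1}K_0,\Lambda)$. A direction $\omega$ belongs to its entering set $W$ exactly when the direction of $L^{-1}\omega$ is entering for the original configuration. So almost every $\xi\in B_1$ whose direction is not in $W$ satisfies, for all $i$,
$$\theta\,\frac{|\xi\cdot e_i|}{l_i}\leq\theta\,|L^{-1}\xi|<\frac{|\xi\cdot e_n|}{l_n}\leq\frac1{l_n}.$$
These points lie in a box with sides $2l_i/(\theta l_n)$. By (\ref{john}),
$$(1-\sigma(W))\vol(B_1)\leq\Bigl(\frac2\theta\Bigr)^n\frac{l_1\cdots l_n}{l_n^n}\leq\Bigl(\frac{4n}\theta\Bigr)^n\delta(N).$$
Proposition \ref{real}, with $\Lambda_0=\Lambda$ and with $\delta(N)$ in place of $\eps$, gives 2) with $C_n=1+(4n/\theta)^n/\vol(B_1)$.

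\medskip
\noindent It remains to prove 3). We use a body with two sharp tips, and build the source configuration into each tip at a much smaller scale than the target one. For $\beta>0$, let
$$P=\conv\{\pm e_n,\ \pm\beta e_1,\dots,\pm\beta e_{n-1}\},$$
and let $Q$ be the cone generated by the vectors $-e_n\pm\beta e_i$, $i<n$. Fix $\beta$ so small that
$$\sigma(Q)\leq\eps\quad\hbox{and}\quad\sigma(\{\omega\cdot e_n\geq2\beta\})\geq\frac12-\eps.$$
Choose $\rho\in(0,1)$ such that $P$ and $e_n+Q$ coincide in $e_n+B_\rho$. Let $(x_j,p_j,\gamma_j)$ and $E_j$ be given by Proposition \ref{vertex}. The compact sets $E_j'=E_j\cap\{\omega\cdot e_n\geq2\beta\}$ have a union of measure at least $\frac12-3\eps$. For $\lambda>0$, set
$$\tilde x_j=e_n+\lambda x_j,\qquad P_\lambda=\conv\bigl(\{\pm\tilde x_j\}_j\cup\{\pm\beta e_i\}_{i<n}\bigr).$$
The set $P_\lambda$ is symmetric about $0$ and tends to $P$ as $\lambda\to0$. Let $\tilde p_j$ be a point of $\partial P_\lambda$ nearest to $e_n+p_j$, so that $\tilde p_j\to e_n+p_j$, and let $\tilde\gamma_j=e_n\cdot\tilde p_j+\lambda\gamma_j$.

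For small $\lambda$, the triples $(\tilde x_j,\tilde p_j,\tilde\gamma_j)$ and $(-\tilde x_j,-\tilde p_j,\tilde\gamma_j)$ together form a configuration for $(P_\lambda,P_\lambda)$. Indeed,
$$\frac1\lambda(\tilde x_j\cdot\tilde p_k-\tilde\gamma_k)=x_j\cdot\tilde p_k-\gamma_k\longrightarrow x_j\cdot e_n+(x_j\cdot p_k-\gamma_k),$$
and the limit is strictly largest for $k=j$. This gives (\ref{config}) for triples of the same sign. For opposite signs, $\tilde x_j\cdot\tilde p_j-\tilde\gamma_j\to0$, whereas
$$-\tilde x_j\cdot\tilde p_k-\tilde\gamma_k\longrightarrow-2(1+e_n\cdot p_k)<0.$$

For small $\lambda$ and all $\omega\in E'_j$, we have $\tilde x_j\cdot\omega>\beta$ and $\tilde x_j\cdot\omega>\tilde x_k\cdot\omega>0$ for $k\neq j$. Thus $\tilde x_j$ is the only maximum point of $x\cdot\omega$ on $P_\lambda$. By $(*)$, the half-line $\tilde p_j+\R_+\omega$ meets the interior of $P_\lambda$. So every direction of $E_j'$ is entering, and by symmetry so is every direction of $-E_j'$. Hence $\sigma(W)\geq1-6\eps$. We fix such a $\lambda$ and apply Proposition \ref{real} with $K=\Lambda$ close to $P_\lambda$ and positively curved. This gives $s(M,M)\leq7\eps$, which proves 3) since $\eps$ is arbitrary. \qed

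\begin{remark}\label{half}
If $K_0$ is a point, a configuration with a single triple has an open hemisphere of entering directions whenever $\Lambda_0$ is smooth. With Theorem \ref{lower} and Proposition \ref{real}, this gives
$$2^{1-n}\leq\inf_Ms(M,S^{n-1})\leq\frac12.$$
The infimum is therefore $\frac12$ when $n=2$. We do not know its value for $n\geq3$.
\end{remark}

\section{Proof of Theorem \ref{sphere}}

\subsection{A polyhedral potential with a small set $\Gamma$}
In this section $N=S^{n-1}$ and $M$ is positively curved.

\begin{proposition}\label{net}
Let $(p_j)$ be a finite $\frac1k$-net of $S^{n-1}$, and let
$$u_k(x)=\max_j\bigl(x\cdot p_j-h(p_j)\bigr).$$
Then $\limsup_k\kappa(\Gamma(u_k))\leq2^{1-n}$.
\end{proposition}

\begin{proof}
Clearly $u_k\leq0$ on $M$. If $|p_j-n_M(x)|\leq1/k$, then
$$h(p_j)-x\cdot p_j\leq(X(p_j)-x)\cdot(p_j-n_M(x))\leq\frac{\diam K}k,$$
so $u_k\to0$ uniformly on $M$. For $x\in M$ and $|q|=1$, the non-negative quantity $h(q)-x\cdot q$ vanishes only if $q=n_M(x)$. By compactness, there are $\eta_k\to0$ such that
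\begin{equation}\label{near}
h(q)-x\cdot q\leq\max_M|u_k|\quad\Longrightarrow\quad q\cdot n_M(x)\geq1-\eta_k.
\end{equation}
We take $k$ so large that $\eta_k<1$.

Let $A_j$ be the compact set of directions $\omega$ such that $X(\omega)\in\Gamma(u_k)$ and $j$ is active at $X(\omega)$. These sets cover $n_M(\Gamma(u_k))$. Let $\omega\in A_j$, let $x=X(\omega)$, and let $z\in N$ be an upper slope at $x$. We have
$$h(p_j)-x\cdot p_j=-u_k(x)\quad\hbox{and}\quad h(-z)+x\cdot z\leq u_k(x)-u_k(X(-z)).$$
So (\ref{near}) gives
\begin{equation}\label{signs}
\omega\cdot p_j\geq1-\eta_k>0\quad\hbox{and}\quad\omega\cdot z<0.
\end{equation}
In particular $z\neq p_j$. By Point 1) of Lemma \ref{chord}, $p_j-z$ is a positive multiple of $\omega$. Thus $z=\Phi_j(\omega)$, and
\begin{equation}\label{level}
\max_{x'\in M}\bigl(u_k(x')-x'\cdot z\bigr)=u_k(x)-x\cdot z=h(p_j-z)-h(p_j).
\end{equation}

Let us show that $\Phi_i(A_i)\cap\Phi_j(A_j)$ is $\sigma$-null for $i\neq j$. By (\ref{level}), this set lies in one level set of the function
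$$\chi(z)=h(p_j-z)-h(p_i-z).$$
Let $z=\Phi_j(\omega)=\Phi_i(\omega')$ with $\omega\in A_j$ and $\omega'\in A_i$. Then $\chi$ is $C^1$ near $z$, with $\nabla\chi(z)=X(\omega')-X(\omega)$. We have $\omega\neq\omega'$, since the three distinct points $z,p_i,p_j$ of the sphere are not collinear. By strict convexity,
$$\omega\cdot\nabla\chi(z)<0<\omega'\cdot\nabla\chi(z).$$
But $\omega\cdot z$ and $\omega'\cdot z$ have the same sign by (\ref{signs}). Hence $\nabla\chi(z)$ is not a multiple of $z$, and near $z$ the level set of $\chi|_N$ is a $C^1$ submanifold of $N$ of codimension one. The claim follows.

By (\ref{jac}) and (\ref{signs}), we conclude that
$$1\geq\sum_j\sigma(\Phi_j(A_j))\geq2^{n-1}(1-\eta_k)^{n-2}\,\kappa(\Gamma(u_k)),$$
and we let $k$ tend to infinity.
\end{proof}

\subsection{Proof of Theorem \ref{sphere}}
Fix $k$ such that $\kappa(\Gamma(u_k))\leq2^{1-n}+\eps/2$. The formula defining $u_k$ gives a convex $1$-Lipschitz function on $\R^n$. We mollify it and multiply the result by a constant slightly less than $1$. By Lemma \ref{usc}, we obtain in this way a smooth convex function $U$ on $\R^n$, with $|\nabla U|<1$, whose restriction $u$ to $M$ satisfies
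$$\kappa(\Gamma(u))\leq2^{1-n}+\eps.$$
For $x\in M$, there is a unique $\tau(x)>0$ such that
$$t(x):=\nabla U(x)+\tau(x)\,n_M(x)\in S^{n-1},$$
and $\tau$ is smooth. Let $c=c_M\min_M\tau$. By the convexity of $U$ and (\ref{curv}),
\begin{equation}\label{strict}
u(x')-u(x)-t(x)\cdot(x'-x)\geq c\,|x-x'|^2\qquad\hbox{for all }x,x'\in M.
\end{equation}
Exchanging $x$ and $x'$ and adding, we get $|t(x)-t(x')|\geq2c|x-x'|$. So $t$ is an injective immersion between compact connected manifolds of the same dimension, hence a diffeomorphism.

Let $\nu$ be the image of $\mu$ under $t$. It has a smooth positive density $g$. By (\ref{strict}), $t(x)\in\Om_x$ for all $x$. By duality, the plan carried by the graph of $t$ is the optimal plan $\pi$.

Finally, let $\tilde u$ be the potential associated with any solution $\varphi$ of the dual problem. The support of $\pi$ is the whole graph of $t$. Therefore $u(x')-u(x)$ and $\tilde u(x')-\tilde u(x)$ both lie between $t(x)\cdot(x'-x)$ and $t(x')\cdot(x'-x)$, and they differ by $O(|x-x'|^2)$. So $\tilde u-u$ is constant and $\Gamma=\Gamma(u)$. Theorem \ref{sphere} is proved. \qed

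\end{document}
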